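# Optimal Adaptive Frame Methods for Semilinear Elliptic Problems on Polytopal Coverings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study adaptive solvers for monotone semilinear Dirichlet problems of second order, discretized by aggregated spline wavelet frames whose patches are convex polytopes. Kappei's optimality theorem assumes a compressible stiffness matrix, quadrature at unit cost, and a compressible projector along the kernel that is bounded on a tree approximation class. We prove optimality without these three hypotheses. For wavelets of order $n$ and smoothness $C^r$ in $d$ dimensions, our algorithm realizes every best $N$-term tree rate $s<\min\{\frac{n-1}{d},\frac{r+1/2}{d-1}\}$ in linear complexity. This requires a routine approximating the right-hand side at the same rate, and a subcritical nonlinearity. A nonpolynomial nonlinearity adds a restriction on $s$ in terms of its smoothness and growth. For affine parametrizations with rational coefficients, the bound $\frac{r+1/2}{d-1}$ disappears, and the benchmark may be measured in the energy norm with no control of the coefficients. The main tool is an explicit projector that is bounded on the tree approximation classes. We also give a covering by two cubes for which no such projector exists when $s>\frac{r+1/2}{d-1}$.

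**Mathematics Subject Classification:** 35J61, 41A25, 42C40, 65N12, 65Y20

**Key Words:** Adaptive algorithms, aggregated wavelet frames, semilinear elliptic equations, tree approximation, optimal computational complexity

## 1 Introduction

Adaptive wavelet schemes solve elliptic equations at the rate of best $N$-term approximation, with work proportional to $N$ [6]. For nonlinear equations the same holds with best $N$-term *tree* approximation as the benchmark [7]. Wavelet bases on complicated domains are hard to build. It is much easier to cover the domain by overlapping images $\Omega_i$ of the unit cube and to join the bases of these patches into an *aggregated frame* [9, 17]. The price is redundancy: an iteration does not damp errors in the kernel of the synthesis operator, and these errors may destroy sparsity.

Stevenson [17] removes such errors by applying a projector along the kernel. Kappei [12] extended this approach to semilinear problems. His main result [12, Theorem 6.2] reaches accuracy $\varepsilon$ with $O(\varepsilon^{-1/s})$ coefficients and operations when the discrete solution lies in the aggregated tree class $\mathcal A^s_{\mathcal{AT}}$. Besides a routine for the right-hand side, it assumes the following.

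- **(H1)** The projector is $s^*$-compressible with $s^*>s$, and bounded on $\mathcal A^s_{\mathcal{AT}}$.
- **(H2)** The stiffness matrix has the same two properties.
- **(H3)** Sufficiently accurate quadrature costs $O(1)$ per coefficient.

Hypothesis (H1) is left open in [12]. The known estimates behind (H2) depend on the global smoothness of the frame elements [17, 19], whereas a wavelet extended by zero is in general only continuous across an interior patch boundary. The Schwarz methods of Stevenson and Werner [20], and their nonlinear versions [10, 13], avoid the projector. They rely instead on hypotheses about the splitting of the solution among the subdomains, and they also use matrix compression.

We remove (H1)–(H3) for spline wavelets of order $n$ and smoothness $C^r$ on coverings of a Lipschitz domain by smoothly parametrized convex polytopes. Theorem 6.1 gives the optimal rate in linear complexity for

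$$s<\min\Big\{\frac{n-1}{d},\ \frac{r+1/2}{d-1}\Big\}.$$

It needs a routine for the right-hand side (Assumption 5.1) and a monotone subcritical nonlinearity. A nonpolynomial nonlinearity adds the restriction $s<n^*/d$, with $n^*$ from Assumption 2.1. No smooth partition of unity subordinate to the patches is required, and the wavelets are not modified at interior boundaries.

For $r=n-2$ and $n-1\ge d/2$, the displayed bound equals $(n-1)/d$, the rate of uniform refinement for smooth functions. This covers all orders in the plane and all orders $n\ge3$ in space. For rational affine coverings, such as the usual one of the L-shaped domain, we obtain $s<(n-1)/d$ for every $r$ and $d$. There we also compete with a stronger benchmark: tree approximations of the solution itself, however large their coefficients.

The proof supplies a projector that is bounded on $\mathcal A^s_{\mathcal{AT}}$ in these ranges (Theorem 4.1). For such projectors, the bound $(r+1/2)/(d-1)$ cannot be raised in general (Theorem 4.2).

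Our projector fits a function locally, at every scale, by sums of pieces from the different patches. It distributes only the *differences* of consecutive fits among the patches, so a feature that has been fitted exactly causes no further cost. The fits are glued as in the partition of unity method [1]. Several other ingredients are also borrowed. The cycle of iteration, projection and coarsening is that of [12, 17]. Treating dyadic pieces of a vector with graded accuracy comes from [6]. Evaluating the residual as a whole, on a tree enlarged by a fixed number of levels, follows [16, 18].

In some respects our setting is narrower than that of [12], which admits general curved patches and abstract elliptic operators. We use an auxiliary hierarchy of cells, and the right-hand side is approximated by piecewise polynomials rather than in frame coordinates. We make no claim about the size of the constants.

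Section 2 fixes the setting. Section 3 introduces cells, trees and a prediction step. Section 4 treats the projector, and Section 5 the residual. Section 6 contains the algorithm and its complexity analysis.

## 2 Frame Discretization

### 2.1 The Problem

Let $d\ge2$, let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, and put $H:=H^1_0(\Omega)$ with $\|v\|_H:=\|\nabla v\|_{L_2}$. Functions in $H$ are extended by zero. For $f\in H'$ we seek $u\in H$ with

$$R(u):=-\operatorname{div}(a\nabla u)+b\,G(u)-f=0. \tag{2.1}$$

The coefficients are smooth on $\mathbb R^d$. On $\Omega$, the matrix $a$ is uniformly positive definite and $b\ge0$.

**Assumption 2.1** *The function $G$ is nondecreasing. For some $p\ge1$ with $(d-2)p<d+2$, one of the following holds.*

- *$G$ is a polynomial of degree at most $p$. We then put $n^*:=\infty$.*
- *$G\in C^{n^*}(\mathbb R)$ for an integer $1\le n^*\le p$, and $|G^{(k)}(x)|\lesssim(1+|x|)^{p-k}$ for $0\le k\le n^*$.*

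Then $R$ is strongly monotone. By Hölder's inequality and $H\subset L_{p+1}$, it is Lipschitz continuous on bounded sets. The Browder–Minty theorem gives a unique solution $u$.

We count as one operation a real arithmetic operation, a comparison, or a point evaluation of $a,b,G$, their derivatives, or the maps $\kappa_i^{\pm1},\vartheta_i$ introduced below. Norms without subscript are $\ell_2$-norms or operator norms.

### 2.2 Aggregated Spline Wavelet Frames

Let $\square:=(0,1)^d$ and $\Omega=\bigcup_{i=1}^M\Omega_i$ with $\Omega_i=\kappa_i(\square)$, where $\kappa_i$ is a smooth diffeomorphism near $\overline\square$. We assume that each $\Omega_i$ is a convex polytope whose facets are the images of those of $\square$.

Fix $n\ge2$, $0\le r\le n-2$ and $j_0\ge0$. For $j\ge j_0$, let $S_j$ consist of the tensor product $C^r$ splines of coordinate degree at most $n-1$ that vanish on $\partial\square$, on the grid of width $2^{-j-1}$. We call this the grid of level $j$, and put $S_{j_0-1}:=\{0\}$. The reference wavelets $\psi^\square_\mu$, with levels $|\mu|\ge j_0$, have the usual properties; see [8] for examples.

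- **(W1)** They form a Riesz basis of $L_2(\square)$. The functions $2^{-|\mu|}\psi_\mu^\square$ form a Riesz basis of $H_0^1(\square)$.
- **(W2)** Those of level at most $j$ span $S_j$.
- **(W3)** Each is located at a dyadic reference cube $\square_\mu$ of side $2^{-|\mu|}$. Every dyadic cube of level $j\ge j_0$ occurs at least once and boundedly often. Consider the change of basis between the B-splines of $S_j$ and the B-splines of $S_{j-1}$ together with the wavelets of level $j$. In both directions it couples only functions at distance $\lesssim2^{-j}$, and its entries are available at unit cost.

With smooth positive weights $\vartheta_i$ on $\overline\square$, define

$$\psi_\lambda:=2^{-|\mu|}(\vartheta_i\psi_\mu^\square)\circ\kappa_i^{-1},\qquad \lambda=(i,\mu)\in L,\quad|\lambda|:=|\mu|.$$

The choice in [12] is $\vartheta_i=|\det D\kappa_i|^{-1/2}$. Let $V_{i,j}$ be the span of the functions of patch $i$ up to level $j$. The synthesis operator is $F^*:\ell_2(L)\to H$, $F^*\mathbf w:=\sum w_\lambda\psi_\lambda$, and $F:H'\to\ell_2(L)$ is its adjoint. By (W1), $F^*$ is bounded and

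$$\|F^*\mathbf w\|_{L_2}^2\lesssim\sum_\lambda4^{-|\lambda|}w_\lambda^2. \tag{2.2}$$

The form of (2.1) is invariant under smooth changes of variables. Thus our results also apply to the image of such a covering under a diffeomorphism of $\mathbb R^d$.

**Lemma 2.1** *The operator $F^*$ is onto. Hence $\{\psi_\lambda\}$ is a frame for $H$.*

**Proof:** Put $\delta_i:=\operatorname{dist}(\cdot,\mathbb R^d\setminus\Omega_i)$. The complement of $\Omega_i$ is a finite union of closed half-spaces. For $x\in\Omega$, choose a nearest one, $Z_i$, for each $i$.

If $\bigcap Z_i\ne\emptyset$, Hoffman's bound [11] for the distance to a nonempty polyhedron gives $\operatorname{dist}(x,\bigcap Z_i)\lesssim\sum_i\operatorname{dist}(x,Z_i)$. Otherwise the last sum has a positive minimum on $\overline\Omega$. There are finitely many choices, so $\operatorname{dist}(x,\partial\Omega)\lesssim\sum_i\delta_i(x)$.

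Therefore $\sigma_i:=\delta_i/\sum_k\delta_k$ satisfies $|\nabla\sigma_i|\lesssim1/\operatorname{dist}(\cdot,\partial\Omega)$. By Hardy's inequality and density of $C_c^\infty(\Omega)$, multiplication by $\sigma_i$ maps $H$ boundedly into $H^1_0(\Omega_i)$. Now use $v=\sum_i\sigma_iv$ and (W1). □

### 2.3 Best N-term Tree Approximation

An *aggregated tree* is a finite subset of $L$ that contains, with $(i,\mu)$, every $(i,\nu)$ with $\square_\nu\supsetneq\square_\mu$. Let $\Sigma_N$ be the set of sequences supported in an aggregated tree with at most $N$ elements. The class $\mathcal A^s:=\mathcal A^s_{\mathcal{AT}}$ carries the quasi-norm

$$\|\mathbf w\|_{\mathcal A^s}:=\sup_{N\ge0}\,(N+1)^s\operatorname{dist}_{\ell_2}(\mathbf w,\Sigma_N).$$

We treat two cases in parallel. In the *general case* nothing further is assumed, and we set

$$\bar s:=\min\Big\{\frac{n-1}d,\frac{r+1/2}{d-1}\Big\},\qquad |v|_s:=\inf_{F^*\mathbf w=v}\|\mathbf w\|_{\mathcal A^s},\qquad\|\mathbf w\|_*:=\|\mathbf w\|.$$

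In the *rational case* every $\kappa_i$ is affine with rational coefficients and every $\vartheta_i$ is constant. Here we set

$$\bar s:=\frac{n-1}d,\qquad |v|_s:=\sup_{N\ge0}\,(N+1)^s\inf_{\mathbf w\in\Sigma_N}\|v-F^*\mathbf w\|_H,\qquad\|\mathbf w\|_*:=\|F^*\mathbf w\|_H.$$

In both cases,

$$\|v\|_H\lesssim|v|_s\lesssim\|\mathbf w\|_{\mathcal A^s}\quad\text{whenever }F^*\mathbf w=v. \tag{2.3}$$

If $|v|_s<\infty$, differences of near-best approximations give

$$v=\sum_{m\ge0}F^*\mathbf y_m,\qquad\mathbf y_m\in\Sigma_{2^{m+1}},\qquad\|\mathbf y_m\|_*\lesssim2^{-ms}|v|_s. \tag{2.4}$$

## 3 Cells, Trees and Prediction

### 3.1 Cells and Local Spaces

Fix a closed box $\widehat\Omega$ with integer vertices whose interior contains $\overline\Omega$. We partition it into closed *cells* $I\in\mathcal D_j$ of level $|I|=j\ge j_0$. Cells of different levels are regarded as distinct.

- In the general case, cut $\widehat\Omega$ along the facet hyperplanes of all patches and triangulate the result conformingly. Then refine uniformly by Freudenthal's algorithm, using a global ordering of the vertices [2].
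- In the rational case, cut $\widehat\Omega$ along the hyperplanes of the grids $2^{-j}\mathbb Z^d$ and $\kappa_i(2^{-j-1}\mathbb Z^d)$, $1\le i\le M$.

These partitions are nested and face-to-face, and each $\overline\Omega_i$ is a union of cells. Moreover, $2^{|I|}I$ is a translate of one of finitely many convex polytopes. For Freudenthal's refinement this is standard. In the rational case, the scaled cells have bounded diameter, and by Cramer's rule their vertices lie in one fixed rational lattice.

Choose a vertex $x_I$ of each cell, and a constant $c_1$ with $\operatorname{diam}I\le c_12^{-|I|}$. Let $B_I$ be the closed ball about $x_I$ of radius $h_I:=2c_12^{-|I|}$. On $\widehat\Omega$ put

$$\beta_I(x):=(1-|x-x_I|^2/h_I^2)_+^n,\qquad\varphi_I:=\beta_I\Big/\sum_{|J|=|I|}\beta_J.$$

On each level this is a partition of unity in $W^{n,\infty}$, with derivatives of order $k\le n$ bounded by $C2^{k|I|}$. Let $\omega_I$ be the union of the cells of level $|I|$ that meet $B_I$.

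A *pair* $\pi=(I,J)$ of level $|\pi|:=|I|$ consists of cells with $|J|=|I|-1$ and $B_I\cap B_J\cap\widehat\Omega\neq\emptyset$. Put $\chi_\pi:=\varphi_I\varphi_J$, and let $\omega_\pi$ be the union of the cells of level $|I|$ meeting $B_I\cap B_J$. Then $\omega_\pi\subset\omega_I\cap\omega_J$. On level $j_0$ the pairs are $(I,\emptyset)$, with $\chi_\pi:=\varphi_I$ and $\omega_\pi:=\omega_I$. We call the sets $\omega_I$ and $\omega_\pi$ *blocks*.

For a block $\omega$ of level $j$, define spaces $W_i(\omega)$ with Euclidean coefficient norms $|\cdot|$.

- In the general case, $W_i(\omega)$ consists of the functions $q\,1_{\Omega_i}$, where $q$ is a polynomial of total degree at most $n-1$ that vanishes on every facet of $\Omega_i$ meeting $\omega$. Coefficients refer to powers of $2^j(x-x_I)$.
- In the rational case, $W_i(\omega)$ is spanned by the lifted B-splines of $V_{i,j}$ whose supports meet $\omega$, normalized in $L_\infty$.

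Put $W(\omega):=\sum_iW_i(\omega)|_\omega$. Both $W(\omega_I)$ and $W(\omega_J)$ restrict into $W(\omega_\pi)$.

**Lemma 3.1** *In the variable $2^j(x-x_I)$ there are only finitely many types of blocks. Here a type records the cells, their membership in the patches, and the map from coefficients to $W(\omega)$. For $e\in W(\omega)$, the splitting $e=\sum_iq_i|_\omega$ with $q_i\in W_i(\omega)$ and least $\sum_i|q_i|^2$ is linear in $e$, and*

$$|q_i|\lesssim2^{jd/2}\|e\|_{L_2(\omega)}. \tag{3.1}$$

**Proof:** A block is a connected union of boundedly many cells, and cells that touch share a vertex. Hence there are finitely many scaled arrangements.

In the general case, a facet meeting the block contains a vertex of one of its cells. This leaves finitely many positions for its hyperplane. In the rational case, the scaled B-splines are translates of finitely many functions by vectors in a fixed lattice.

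For each type, the least splitting is given by the pseudoinverse of a linear map between finite-dimensional spaces. Taking the largest norm and scaling back gives (3.1). □

### 3.2 Tree Structured Index Sets and Coarsening

A *tree* $\mathcal T$ is a finite set of cells that contains $\mathcal D_{j_0}$ and the ancestors of its members. Its *outer leaves* are the cells outside $\mathcal T$ whose parents are in $\mathcal T$. They partition $\widehat\Omega$.

Fix a sufficiently large constant $c_2$, depending only on the frame and the cells. Let $\mathcal T^+$ consist of the cells $I$ within distance $c_22^{-|I|}$ of a member of $\mathcal T$ of the same level. Adding $l$ generations of descendants to $\mathcal T^+$ gives $\mathcal T^{+l}$. These sets are trees, and

$$\#\mathcal T^{+l}\lesssim2^{ld}\,\#\mathcal T.$$

They can be built in a proportional number of operations, by descending from the roots with lists of neighbors.

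For $\lambda=(i,\mu)$, choose a cell $I(\lambda)$ of level $|\lambda|$ containing the image under $\kappa_i$ of the center of $\square_\mu$. Let $\mathbf w_{\mathcal T}$ be the restriction of $\mathbf w$ to the indices with $I(\lambda)\in\mathcal T$. For finitely supported $\mathbf w$, let $\mathcal T(\mathbf w)$ be the smallest tree with $\mathbf w_{\mathcal T}=\mathbf w$, and put $N(\mathbf w):=\#\mathcal T(\mathbf w)$.

If $\lambda'$ is an ancestor of $\lambda$ of level $j$, then $I(\lambda')$ is within $C2^{-j}$ of the ancestor of $I(\lambda)$ of level $j$. Consequently,

$$\mathbf w\in\Sigma_{CN(\mathbf w)},\qquad\text{and}\qquad\mathbf w\in\Sigma_K\ \Longrightarrow\ N(\mathbf w)\lesssim K+1. \tag{3.2}$$

A function is *adapted* to $\mathcal T$ if it is a polynomial on each outer leaf. All degrees are bounded by a fixed constant. The moments of such a function up to a fixed order, on all cells of a tree $\mathcal T'\supset\mathcal T$, cost $O(\#\mathcal T')$ operations: integrate on the outer leaves of $\mathcal T'$ and sum towards the roots.

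Near-best trees are constructed in [3]. We use the following variant of the pruning in [5], which needs no sorting.

**Lemma 3.2** *For finitely supported $\mathbf z$ and $\eta>0$, one can compute $\mathbf z'=\mathbf{COARSE}[\eta,\mathbf z]$ in $O(N(\mathbf z))$ operations such that*

$$\|\mathbf z-\mathbf z'\|\le2\eta,\qquad N(\mathbf z')\le4\min\{\#\mathcal T:\|\mathbf z-\mathbf z_{\mathcal T}\|\le\eta\}.$$

**Proof:** Let $\Phi_t(\mathcal T):=\|\mathbf z-\mathbf z_{\mathcal T}\|^2+t\#\mathcal T$ and $t_k:=2^k\eta^2/N(\mathbf z)$. One sweep towards the roots minimizes $\Phi_t$ over the subtrees of a given tree. If $\mathcal T$ minimizes $\Phi_t$ and $t'>t$, then every tree $\mathcal T'$ satisfies

$$\Phi_{t'}(\mathcal T\cap\mathcal T')-\Phi_{t'}(\mathcal T')\le\Phi_t(\mathcal T)-\Phi_t(\mathcal T\cup\mathcal T')\le0.$$

So we can compute nested minimizers $\mathcal T(\mathbf z)\supset\mathcal T_0\supset\mathcal T_1\supset\cdots$ for $t_0,t_1,\dots$

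The first minimum is at most $\eta^2$, and each minimum is at most twice its predecessor. Stop at the first $k$ for which it is at least $2\eta^2$, and return $\mathbf z_{\mathcal T_k}$. This minimum is below $4\eta^2$, which gives the error bound and $\#\mathcal T_k\le4\eta^2/t_k$. Any tree with error at most $\eta$ has $t_k\#\mathcal T\ge\eta^2$, which gives the size bound. Before stopping we have $\#\mathcal T_k\le2^{1-k}N(\mathbf z)$, so the costs sum geometrically. □

### 3.3 Support Prediction

Define the seminorms

$$\operatorname{osc}_I(v):=2^{(1-d/2)|I|}\operatorname{dist}_{L_\infty(\omega_I)}(v,W(\omega_I)).$$

Let $\Gamma_j$ be the union, over all patches, of the images of the grid hyperplanes of level $j$ in $\overline\square$. A cell $I$ is *near* $\Gamma_j$ if $\operatorname{dist}(I,\Gamma_j)\le c_22^{-|I|}$.

**Lemma 3.3** *Let $|\lambda|=j$ and $m\ge0$. In the rational case, $\operatorname{osc}_I(\psi_\lambda)=0$ for $|I|=j+m$. In the general case,*

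$$\sum_{\substack{|I|=j+m\\ I\text{ near }\Gamma_j}}\operatorname{osc}_I(\psi_\lambda)^2\lesssim2^{-m(2r+1)},\qquad\sum_{\substack{|I|=j+m\\ I\text{ not near }\Gamma_j}}\operatorname{osc}_I(\psi_\lambda)^2\lesssim2^{-2m(n-1)}.$$

**Proof:** The first statement follows from (W2). In the general case, bounded $m$ are handled by approximating with zero.

Let $m$ be large, let $\lambda$ belong to patch $i$, and let $\omega_I$ meet $\operatorname{supp}\psi_\lambda$. There is a point $z\in\overline\Omega_i$ within $C2^{-|I|}$ of $I$ that lies on all facets of $\Omega_i$ meeting $\omega_I$. To find it, move a point onto the corresponding faces in reference coordinates. The facets are flat, so Taylor polynomials of $\psi_\lambda|_{\overline\Omega_i}$ at $z$ vanish on them.

We may always use degree $k-1$ with $k=r+1$. If $I$ is not near $\Gamma_j$, we may take $k=n$. The derivatives of order $k$ are bounded by $C2^{j(d/2-1+k)}$, so

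$$\operatorname{osc}_I(\psi_\lambda)\lesssim2^{m(1-d/2-k)}.$$

There are $O(2^{md})$ relevant cells, of which $O(2^{m(d-1)})$ are near $\Gamma_j$. □

The block $\omega_I$ meets boundedly many wavelet supports on each level up to $|I|$. Hence, for any set $\mathcal S$ of cells, Minkowski's inequality gives

$$\Big(\sum_{I\in\mathcal S}\operatorname{osc}_I\Big(\sum_{|\lambda|\le|I|}w_\lambda\psi_\lambda\Big)^2\Big)^{1/2}\lesssim\sum_{m\ge0}\Big(\sum_\lambda w_\lambda^2\sum_{\substack{I\in\mathcal S\\|I|=|\lambda|+m}}\operatorname{osc}_I(\psi_\lambda)^2\Big)^{1/2}. \tag{3.3}$$

In the general case we also use Lagrange interpolation $\mathcal L_k$ of degree $n-1$ on $\mathcal D_k$, with equispaced nodes. It preserves zero values outside $\Omega$. For continuous $v$ and a cell $J$ of level $k-1$,

$$\|(\mathcal L_k-\mathcal L_{k-1})v\|_{L_\infty(J)}\lesssim2^{(d/2-1)k}\operatorname{osc}_J(v). \tag{3.4}$$

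We recall the multilevel estimate [15]

$$\Big\|\sum_kv_k\Big\|_{H^1}^2\lesssim\sum_k4^k\|v_k\|^2_{L_2}, \tag{3.5}$$

valid for continuous piecewise polynomials $v_k$ of fixed degree on $\mathcal D_k$.

Expand $\psi_\lambda-\mathcal L_{|\lambda|+l}\psi_\lambda$ into the differences $(\mathcal L_{|\lambda|+m+1}-\mathcal L_{|\lambda|+m})\psi_\lambda$, $m\ge l$. For each fixed $m$, apply (3.4), (3.5) and Lemma 3.3. This yields

$$\Big\|\sum_\lambda w_\lambda(\psi_\lambda-\mathcal L_{|\lambda|+l}\psi_\lambda)\Big\|_H\lesssim\sum_{m\ge l}2^{-m/2}\|\mathbf w\|\lesssim2^{-l/2}\|\mathbf w\|. \tag{3.6}$$

**Lemma 3.4** *Let $\mathbf w$ be finitely supported and $v=F^*\mathbf w$. There are trees $\mathcal T_0\subset\mathcal T_1\subset\cdots$ and functions $\tilde v_l\in H$, adapted to $\mathcal T_l^{+1}$, such that*

$$\Big(\sum_{I\notin\mathcal T_l}\operatorname{osc}_I(v)^2\Big)^{1/2}+\|v-\tilde v_l\|_H\lesssim2^{-ld\bar s}\|\mathbf w\|_*. \tag{3.7}$$

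*Both $\#\mathcal T_l$ and the cost of computing $\mathcal T_l$ and $\tilde v_l$ are $O(2^{ld}N(\mathbf w))$.*

**Proof:** We use the following observation. If $w_\lambda\ne0$ and $\operatorname{supp}\psi_\lambda$ meets $\omega_I$, then the ancestor of $I$ of level $\min\{|I|,|\lambda|\}$ lies in $\mathcal T(\mathbf w)^+$. In particular, only levels below $|I|$ contribute on $\omega_I$ when $I\notin\mathcal T(\mathbf w)^+$. Thus one descent with (W3) gives the local B-spline coefficients of $v$, patch by patch, on the outer leaves of any tree containing $\mathcal T(\mathbf w)^+$.

In the rational case take $\mathcal T_l:=\mathcal T(\mathbf w)^+$ and $\tilde v_l:=v$. The left-hand side of (3.7) is then zero.

In the general case put $l':=\lceil ld/(d-1)\rceil$. Start with $\mathcal T(\mathbf w)^{+l}$. For every $J\in\mathcal T(\mathbf w)^+$, add its descendants up to level $|J|+l'$ that are near $\Gamma_{|J|}$. This defines a tree $\mathcal T_l$ with

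$$\#\mathcal T_l\lesssim(2^{ld}+2^{l'(d-1)})N(\mathbf w)\lesssim2^{ld}N(\mathbf w).$$

In the computation it suffices to test distances up to a constant factor, in reference coordinates. The resulting enlargement of the trees is harmless.

For $I\notin\mathcal T_l$, every contributing $\lambda$ has $m=|I|-|\lambda|>l$, and $m>l'$ if $I$ is near $\Gamma_{|\lambda|}$. By (3.3) and Lemma 3.3, the first term in (3.7) is bounded by

$$C\big(2^{-l(n-1)}+2^{-l'(r+1/2)}\big)\|\mathbf w\|\lesssim2^{-ld\bar s}\|\mathbf w\|.$$

Next write $v=\mathcal L_{j_0}v+\sum_{k>j_0}(\mathcal L_k-\mathcal L_{k-1})v$ and expand each difference in the nodal basis of level $k$. Define $\tilde v_l$ by keeping $\mathcal L_{j_0}v$ and those terms of level $k$ whose node lies in a cell of $\mathcal T_l\cap\mathcal D_{k-1}$. This function is adapted to $\mathcal T_l^{+1}$. By (3.4) and (3.5), $\|v-\tilde v_l\|_H$ is bounded by a multiple of the first term in (3.7).

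The nodes are nested. Hence the required values of $v$ can be computed on the outer leaves and passed towards the roots. A final descent gives the polynomial pieces of $\tilde v_l$. □

## 4 A Projector Preserving Tree Approximation Classes

### 4.1 Construction

Let $\Pi_I$ be the $L_2(\omega_I)$-orthogonal projection onto $W(\omega_I)$, and put $\Pi_\emptyset:=0$. Let $\mathcal E$ be the Hilbert space of families $e=(e_\pi)$ with

$$e_\pi\in W(\omega_\pi),\qquad\|e\|_{\mathcal E}^2:=\sum_\pi4^{|\pi|}\|e_\pi\|^2_{L_2(\omega_\pi)}<\infty.$$

For $v\in H$ define $(Ev)_{(I,J)}:=\Pi_Iv-\Pi_Jv$, restricted to $\omega_{(I,J)}$.

Given $e\in\mathcal E$, split $e_\pi=\sum_iq_{\pi,i}$ by Lemma 3.1 and put

$$g_{i,j}:=\sum_{|\pi|=j}\chi_\pi q_{\pi,i}.$$

Let $Ye$ be the sum, over $i$ and $j$, of the coefficient sequences of $g_{i,j}$ in the basis of patch $i$.

For computations we need a quasi-interpolant $\mathcal I_k$ onto $S_k$. For each B-spline, interpolate on one grid cube in its support by a polynomial of coordinate degree $n-1$, and take the corresponding B-spline coefficient of that polynomial. This defines a local projector that is uniformly bounded in $L_\infty$. We use the same symbol for its lifting to $V_{i,k}$. Define $Y_le$ like $Ye$, with $\mathcal I_{j+l}g_{i,j}$ in place of $g_{i,j}$.

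**Lemma 4.1** *The maps $E:H\to\mathcal E$ and $Y:\mathcal E\to\ell_2(L)$ are linear and bounded, and $\|Y-Y_l\|\lesssim2^{-l(n-1)}$. The operator $Q:=YE$ satisfies $F^*Q=\mathrm{id}_H$.*

**Proof:** Write $v=F^*\mathbf w$ with $\|\mathbf w\|\lesssim\|v\|_H$. Then

$$2^{|I|}\|v-\Pi_Iv\|_{L_2(\omega_I)}\lesssim\operatorname{osc}_I\Big(\sum_{|\lambda|\le|I|}w_\lambda\psi_\lambda\Big)+2^{|I|}\Big\|\sum_{|\lambda|>|I|}w_\lambda\psi_\lambda\Big\|_{L_2(\omega_I)}.$$

Use (3.3) and Lemma 3.3 for the first term. Use (2.2) and the bounded overlap on each level for the second. We obtain

$$\sum_I4^{|I|}\|v-\Pi_Iv\|^2_{L_2(\omega_I)}\lesssim\|v\|_H^2. \tag{4.1}$$

Each cell occurs in boundedly many pairs, so $E$ is bounded.

We next show that, for $|\pi|=j\le k$ and $q\in W_i(\omega_\pi)$,

$$\|(\mathrm{id}-\mathcal I_k)(\chi_\pi q)\|_{L_\infty}\lesssim2^{-n(k-j)}|q|. \tag{4.2}$$

By stability we may assume that $k-j$ is large. The function $h:=\vartheta_i^{-1}\cdot(\chi_\pi q)\circ\kappa_i$ vanishes on $\partial\square$. Its piecewise derivatives of order $n$ are bounded by $C2^{jn}|q|$.

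A value $(h-\mathcal I_kh)(x)$ depends only on $h$ in a box $U$ made of boundedly many grid cubes of level $k$. In each coordinate direction, $U$ meets at most one grid hyperplane of level $j$, the faces of $\square$ included. Choose $z\in U$ on all these hyperplanes. Replace each piece of $h$ by its Taylor polynomial of degree $n-1$ at $z$. The error on $U$ is $O(2^{-n(k-j)}|q|)$.

In the general case all these polynomials coincide. In the rational case, neighboring pieces of $q\circ\kappa_i$ differ by a multiple of $(x_\nu-z_\nu)^{r+1}$. Since $\chi_\pi\in C^{n-1}$, so do the Taylor polynomials of $h$. In both cases they vanish on the faces of $\square$ through $z$. Thus they form the restriction to $U$ of an element of $S_k$, which $\mathcal I_k$ reproduces. This proves (4.2).

Put $t_j^2:=4^j\sum_{|\pi|=j}\|e_\pi\|_{L_2}^2$. By (3.1), (4.2) and bounded overlap,

$$\|g_{i,j}\|_{L_2}\lesssim2^{-j}t_j,\qquad\|g_{i,j}-\mathcal I_kg_{i,j}\|_{L_2}\lesssim2^{-n(k-j)}2^{-j}t_j\quad(k\ge j).$$

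By (W1), the coefficients of level $k$ of any $g\in L_2(\Omega_i)$ have norm at most $C2^k\operatorname{dist}_{L_2}(g,V_{i,k-1})$. For $g_{i,j}$ this gives the bound $C2^{-|k-j|}t_j$. For $g_{i,j}-\mathcal I_{j+l}g_{i,j}$ it gives

$$C\,2^{k-j}\,2^{-n\max\{l,k-j\}}t_j\le C\,2^{-l(n-1)}2^{-|k-j-l|}t_j.$$

Young's convolution inequality yields convergence of the series and the bounds for $Y$ and $Y-Y_l$.

Finally, the partitions of unity give the telescoping identity

$$\sum_{j\le k}\sum_ig_{i,j}=\sum_{|\pi|\le k}\chi_\pi(Ev)_\pi=\sum_{|I|=k}\varphi_I\Pi_Iv\qquad\text{for }e=Ev.$$

By (4.1), this tends to $v$ in $L_2$. Hence $F^*Qv=v$. □

### 4.2 Approximate Application

**Lemma 4.2** *For finitely supported $\mathbf w$ and $l\ge0$, one can compute $\mathbf z$ with*

$$\|QF^*\mathbf w-\mathbf z\|\lesssim(l+1)2^{-ld\bar s}\|\mathbf w\|_*.$$

*Both $N(\mathbf z)$ and the cost are $O((l+1)2^{ld}N(\mathbf w))$.*

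**Proof:** Use the notation of Lemma 3.4. For $0\le m\le l$, let $e^m$ be the restriction of $E\tilde v_l$ to the pairs $(I,J)$ with $I\in\mathcal T_m^{+1}\setminus\mathcal T_{m-1}^{+1}$, where $\mathcal T^{+1}_{-1}:=\emptyset$. Set

$$\mathbf z:=\sum_{m=0}^lY_{l-m}e^m.$$

If $I\notin\mathcal T_m^{+1}$, then neither member of the pair $(I,J)$ lies in $\mathcal T_m$. Moreover,

$$2^{|I|}\|(Ev)_{(I,J)}\|_{L_2}\lesssim\operatorname{osc}_I(v)+\operatorname{osc}_J(v).$$

Hence (3.7) and the boundedness of $E$ give

$$\|e^m\|_{\mathcal E}\lesssim2^{-md\bar s}\|\mathbf w\|_*,\qquad\Big\|Ev-\sum_{m=0}^le^m\Big\|_{\mathcal E}\lesssim2^{-ld\bar s}\|\mathbf w\|_*.$$

Since $d\bar s\le n-1$, the error bound follows from Lemma 4.1.

The family $e^m$ has $O(2^{md}N(\mathbf w))$ members. Each is computed from boundedly many moments of $\tilde v_l$. Its quasi-interpolation costs $O(2^{(l-m)d})$ operations. The resulting B-splines are located in the tree

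$$\mathcal T':=\bigcup_{m=0}^l(\mathcal T_m^{+1})^{+(l-m)},\qquad\#\mathcal T'\lesssim(l+1)2^{ld}N(\mathbf w).$$

Transform their sum into wavelet coordinates, from fine to coarse levels. By (W3), the displacements form a geometric series. The transform therefore stays within $(\mathcal T')^+$, and has the stated cost. □

**Theorem 4.1** *For $0<s<\bar s$ we have $\|Qv\|_{\mathcal A^s}\eqsim|v|_s$. In particular, $\mathbf Q:=QF^*$ is a projector with kernel $\ker F^*$ that is bounded on both $\ell_2(L)$ and $\mathcal A^s$.*

**Proof:** Take the decomposition (2.4), and fix $s/\bar s<\tau<1$. Given $k\ge0$, apply Lemma 4.2 to $\mathbf y_m$ with $l_m:=\lceil\tau(k-m)/d\rceil$, for $m\le k$. By (3.2), the sum $\mathbf z$ of the results satisfies

$$N(\mathbf z)\lesssim\sum_{m\le k}(l_m+1)2^{\tau(k-m)}2^m\lesssim2^k,$$

$$\|Qv-\mathbf z\|\lesssim|v|_s\Big(2^{-ks}+\sum_{m\le k}(l_m+1)2^{-\tau\bar s(k-m)}2^{-ms}\Big)\lesssim2^{-ks}|v|_s.$$

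Together with (3.2) and $\|Qv\|\lesssim|v|_s$, this proves $\|Qv\|_{\mathcal A^s}\lesssim|v|_s$. The remaining statements follow from (2.3) and $F^*Q=\mathrm{id}$. □

### 4.3 Sharpness of the Smoothness Restriction

Differences of nearly coincident splines are a known obstacle in nonnested approximation; compare [14]. They also obstruct projectors.

**Theorem 4.2** *Let $\xi:=\sum_{k\ge2}2^{-k!}$, $\kappa_1(x):=x$, $\kappa_2(x):=x+\xi e_1$ and $\vartheta_1=\vartheta_2=1$. If $s>\frac{r+1/2}{d-1}$, then no bounded projector on $\ell_2(L)$ with kernel $\ker F^*$ is bounded on $\mathcal A^s$.*

**Proof:** Suppose that $\mathbf P$ is such a projector. Let $j=k!$ with $k$ large. The two grids of level $j$ are shifted against each other by $\delta2^{-j}e_1$, where $\delta\eqsim2^{-m_*}$ and $m_*:=kj$.

Choose a B-spline $\phi\in V_{1,j}$, supported in $(\frac12,\frac34)^d$ and normalized in $H$, such that $\partial_1^{r+1}\phi$ jumps across a grid hyperplane $Z$. For all $k$ we use rescaled translates of one function. Put

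$$g:=\phi-\phi(\cdot-\delta2^{-j}e_1)\in V_{1,j}+V_{2,j}.$$

The gradient of a B-spline is bounded and of bounded variation, so $\|g\|_H\lesssim\delta^{1/2}$. By (W1) and (W3), $g=F^*\mathbf w^0$ with $\mathbf w^0\in\Sigma_{Cj}$ and $\|\mathbf w^0\|\lesssim1$. Since $\mathbf P\mathbf w^0=\mathbf PQg$, the vector $\mathbf w:=\mathbf P\mathbf w^0$ satisfies

$$F^*\mathbf w=g,\qquad\|\mathbf w\|\lesssim\delta^{1/2},\qquad\|\mathbf w\|_{\mathcal A^s}\lesssim j^s.$$

In particular, deleting its $K$ largest entries leaves a vector of norm $O(j^s(K+1)^{-s})$.

Choose $\eqsim\delta^{1-d}$ disjoint cubes $U$ of side $\delta2^{-j}$, centered on $Z$ at points where the jump is $\eqsim2^{j(d/2+r)}$ in modulus. We may assume that they meet no other hyperplane of either grid of level $j$. Let $[v]_U$ be the $L_2(U)$-distance of $\nabla v$ from the polynomial fields of degree at most $dn$. The shifted B-spline is a polynomial on $U$. By scaling and equivalence of norms in finite dimensions,

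$$[g]_U=[\phi]_U\gtrsim\delta^{r+d/2}.$$

A wavelet of level $j+m$ with $m\le m_*$ meets $O((2^m\delta)^{1-d})$ of the cubes. By Taylor's formula it satisfies $[\psi_\lambda]_U\lesssim(2^m\delta)^{r+d/2}$. Each cube meets $O(1)$ wavelets of each such level. A wavelet of higher level meets $O(1)$ cubes.

Fix a small $c>0$. For $0\le m\le m_*$, discard the cubes met by wavelets of level $j+m$ whose coefficients are among the $\lfloor c2^{m(d-1)}/m_*\rfloor$ largest entries of $\mathbf w$. Also discard those met by wavelets of level above $j+m_*$ whose coefficients are among the $\lfloor c\delta^{1-d}\rfloor$ largest. At least half of the cubes remain.

Take the $\ell_2$-norm of $[g]_U$ over the remaining cubes. Estimate the levels up to $j+m_*$ separately, and the higher levels together by the boundedness of $F^*$. Since $j\le m_*$, we get

$$\delta^{r+1/2}\lesssim\sum_{m\le m_*}(2^m\delta)^{r+1/2}\min\{\delta^{1/2},\,m_*^{2s}2^{-m(d-1)s}\}+m_*^s\delta^{(d-1)s}.$$

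Choose $\theta\in(0,1)$ with $(1-\theta)(d-1)s>r+\frac12$, and use $\min\{x,y\}\le x^\theta y^{1-\theta}$ for $m\ge0$. Division by $\delta^{r+1/2}$ gives

$$1\lesssim\delta^{1/2}+m_*^{2s}\delta^{\theta/2}+m_*^s\delta^{(d-1)s-r-1/2}.$$

The right-hand side tends to zero as $k\to\infty$, a contradiction. □

## 5 Evaluation of the Residual

Let $D(\mathcal T)\subset H'$ consist of the functionals $z\mapsto\int_\Omega(g_0z+g\cdot\nabla z)$, where $g_0$ and the components of $g$ are adapted to $\mathcal T$. Such a functional is stored through these polynomials.

### 5.1 Nonlinear Expressions and Data

**Lemma 5.1** *Let $v$ range over a bounded subset of $H$ and be adapted to $\mathcal T$, and let $K\ge1$. In $O(\#\mathcal T+K)$ operations one can compute a tree $\mathcal T'$ of that size and an element of $D(\mathcal T')$ whose distance from $-\operatorname{div}(a\nabla v)+bG(v)$ in $H'$ is $O(K^{-\min\{n-1,n^*\}/d})$.*

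**Proof:** Replace $a$ and $b$ by Taylor polynomials of degree $n-2$ on a uniform partition $\mathcal D_j$ with $\eqsim K$ cells. The uniform error is $O(K^{-(n-1)/d})$. For polynomial $G$ this completes the proof.

Otherwise we use the adaptive subdivision of Birman and Solomyak [4]. Put

$$\theta:=1-\frac d2+\frac d{p+1}>0,\qquad\delta:=K^{-\frac1d-\frac1{p+1}}=K^{-\frac{d+2\theta}{2d}}.$$

The roots and the cells with $2^{-\theta|I|}\|\nabla v\|_{L_2(I)}>\delta$ form a tree. Its size is bounded by

$$C+C\sum_j\min\{2^{jd},\delta^{-2}2^{-2\theta j}\}\lesssim K.$$

Let $\bar v$ be the mean of $v$ on each of its outer leaves. The Sobolev–Poincaré inequality gives $\|v-\bar v\|_{L_{p+1}}\lesssim K^{1/(p+1)}\delta=K^{-1/d}$. Also $\|\bar v\|_{L_{p+1}}\le\|v\|_{L_{p+1}}$.

Replace $G(v)$ by the piecewise polynomial $\sum_{k<n^*}G^{(k)}(\bar v)(v-\bar v)^k/k!$. The pointwise error is at most $C(1+|v|+|\bar v|)^{p-n^*}|v-\bar v|^{n^*}$. By Hölder's inequality, its norm in $L_{(p+1)/p}\subset H'$ is $O(K^{-n^*/d})$.

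Take for $\mathcal T'$ the union of the trees used. All required integrals are moments of $v$ or $|\nabla v|^2$, which gives the cost bound. □

**Assumption 5.1** *There is a routine $\mathbf{RHS}[\eta]$ that returns a tree $\mathcal T$ and $f_\eta\in D(\mathcal T)$ with $\|f-f_\eta\|_{H'}\le\eta$. Its cost and $\#\mathcal T$ are $O(1+(C_f/\eta)^{1/s})$.*

**Remark 5.1** This is the counterpart of the assumption on the right-hand side in [12, Section 4.3], and it concerns only access to $f$. If $|u|_s<\infty$ and $s<\min\{\bar s,n^*/d\}$, approximations of this size exist. To see this, apply Lemma 3.4 to the pieces in (2.4), with $l_m$ as in the proof of Theorem 4.1. Then use Lemma 5.1 and (2.1). For $f\in C^{n-1}(\mathbb R^d)$, Taylor polynomials on uniform partitions provide the routine for every $s\le(n-1)/d$.

### 5.2 Calculation of Frame Coefficients

The next estimate replaces matrix compression. Its slow decay in $l$ does no harm, because the error is relative to the residual itself.

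**Lemma 5.2** *There is $l_0$ with the following property. For $\tilde R\in D(\mathcal T)$ and $l\ge l_0$, one can compute $\mathbf r$ with*

$$\|F\tilde R-\mathbf r\|\lesssim2^{-l/2}\|\tilde R\|_{H'},$$

*where the constant is independent of $l$. Both $N(\mathbf r)$ and the cost are at most $C(l)\,\#\mathcal T$.*

**Proof:** Let $P$ run through the outer leaves of $\mathcal T^+$. The functions representing $\tilde R$ are polynomials on the cells of $\omega_P$.

Suppose that $\omega_P$ meets $\omega_{P'}$ and $|P'|\ge|P|+2$. The parent of $P'$ lies in $\mathcal T^+$. So some $J\in\mathcal T$ of level $|P'|-1$ satisfies

$$\operatorname{dist}(P,J)\le(C+c_2/2)2^{-|P|}\le c_22^{-|P|}.$$

Passing to an ancestor of $J$ gives $P\in\mathcal T^+$, a contradiction. Hence the blocks $\omega_P$ have bounded overlap.

Let $\|\tilde R\|_P$ be the norm of $\tilde R$ on $H_P:=H_0^1(\Omega\cap\operatorname{int}\omega_P)$. Testing with the sum of the local Riesz representatives gives

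$$\sum_P\|\tilde R\|_P^2\lesssim\|\tilde R\|^2_{H'}. \tag{5.1}$$

Put $h:=2^{-|P|}$. There are finitely many types of blocks, and for each type the functionals in question form a finite-dimensional space. Therefore $\tilde R|_{H_P}$ has a cellwise polynomial representation $(g_0,g)$ on $\omega_P$ with $h\|g_0\|_{L_2}+\|g\|_{L_2}\lesssim\|\tilde R\|_P$. Integrate by parts on each cell, and use inverse and trace inequalities. For $z\in H_P$ this yields

$$|\tilde R(z)|\lesssim\|\tilde R\|_P\big(h^{-1}\|z\|_{L_2}+h^{-1/2}\|z\|_{L_2}^{1/2}\|z\|_H^{1/2}\big).$$

If $I(\lambda)\notin\mathcal T^{+l}$, then $I(\lambda)$ descends from an outer leaf $P$ with $|\lambda|\ge|P|+l$. For $l\ge l_0$ we have $\psi_\lambda\in H_P$. By (2.2), any combination $z=F^*\mathbf w$ of the wavelets belonging to one $P$ satisfies $\|z\|_{L_2}\lesssim2^{-l}h\|\mathbf w\|$. Hence

$$|\tilde R(z)|\lesssim2^{-l/2}\|\tilde R\|_P\|\mathbf w\|.$$

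Duality and (5.1) give $\|F\tilde R-(F\tilde R)_{\mathcal T^{+l}}\|\lesssim2^{-l/2}\|\tilde R\|_{H'}$.

In the rational case we compute the retained entries $\tilde R(\psi_\lambda)$ exactly. In the general case we compute $\tilde R(\mathcal L_{|\lambda|+l}\psi_\lambda)$ instead, and (3.6) bounds the additional error. Either way, each entry is a combination of at most $C(l)$ moments on cells of $(\mathcal T^{+l})^{+l}$. □

## 6 Optimality of SOLVE

Choose $\varepsilon_0>0$ with $\varepsilon_0\ge\max\{\|Qu\|,\|u\|_H\}$. By strong monotonicity, a multiple of an upper bound for $\|R(0)\|_{H'}$ will do. We use the equivalent Hilbert norm

$$\|v\|_F:=\langle(F^*F)^{-1}v,v\rangle^{1/2}=\min\{\|\mathbf w\|:F^*\mathbf w=v\}.$$

On the ball $\|v-u\|_F\le\varepsilon_0$ there are constants $0<c_0<C_0$ with

$$\langle R(v),v-u\rangle\ge c_0\|v-u\|_F^2,\qquad\|FR(v)\|\le C_0\|v-u\|_F.$$

Put $\alpha:=c_0/C_0^2$ and $\varrho_0:=(1-c_0^2/C_0^2)^{1/2}<1$. On this ball,

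$$\|v-\alpha F^*FR(v)-u\|_F^2=\|v-u\|_F^2-2\alpha\langle R(v),v-u\rangle+\alpha^2\|FR(v)\|^2\le\varrho_0^2\|v-u\|_F^2. \tag{6.1}$$

The algorithm stores its iterate as a list of increments.

**Lemma 6.1** *Let $\mathbf y_0,\dots,\mathbf y_k$ be finitely supported, and let $v=F^*\sum_m\mathbf y_m$ satisfy $\|v-u\|_F\le\varepsilon_0$. Let $0<\eta\le\varepsilon_0$, and fix $l^*\ge l_0$. There are routines with*

$$\|Qv-\mathbf{PROJECT}[\eta;\mathbf y_0,\dots,\mathbf y_k]\|\le\eta,$$

$$\|FR(v)-\mathbf{RES}[\eta;\mathbf y_0,\dots,\mathbf y_k]\|\le C_1\big(\eta+2^{-l^*/2}\|v-u\|_F\big),$$

*where $C_1$ is independent of $l^*$. Suppose that $0<s<s'<\bar s$, that $s<n^*/d$, and that Assumption 5.1 holds. Then their costs, and $N(\cdot)$ of their outputs, are bounded by a multiple of*

$$1+\Big(\frac{1+C_f}\eta\Big)^{1/s}+\sum_{m=0}^k\Big[1+\Big(\frac{(k-m+1)^2\|\mathbf y_m\|}\eta\Big)^{1/s'}\Big]N(\mathbf y_m). \tag{6.2}$$

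**Proof:** For a small fixed $c>0$, let $l_m$ be the least integer $l\ge0$ with

$$(l+1)2^{-ld\bar s}\|\mathbf y_m\|\le c\eta(k-m+1)^{-2}.$$

Since $s'<\bar s$, the quantity $(l_m+1)2^{l_md}$ is bounded by a multiple of the square bracket in (6.2). For **PROJECT**, apply Lemma 4.2 to each $\mathbf y_m$ with parameter $l_m$, and add the results.

For **RES**, do the same with Lemma 3.4. One descent through the union of the trees gives an adapted function $\tilde v$ with $\|v-\tilde v\|_H\le\eta$. Lemma 5.1 and $\mathbf{RHS}[\eta]$ then give a functional $\tilde R$ with $\|R(v)-\tilde R\|_{H'}\lesssim\eta$. Here $K\lesssim1+\eta^{-1/s}$ suffices in Lemma 5.1. Finally, apply Lemma 5.2 with $l=l^*$. □

Put $\delta:=1/(20\|\mathbf Q\|)$. Choose, in this order, $l^*\ge l_0$, $\gamma\in(0,1]$ and $k^*\in\mathbb N$ such that

$$\varrho:=\varrho_0+\alpha C_12^{-l^*/2}<1,\qquad\alpha C_1\gamma\le(1-\varrho)\delta/2,\qquad\varrho^{k^*}\le\delta/2.$$

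Upper bounds may replace the operator norms. None of these parameters depends on $s$.

**Algorithm 1**

```
SOLVE[ε] → u_ε
Set k := 0 and u^0 := 0.
While max{1, ‖F‖} ε_k > ε do
    Set y_k := 0.
    For ν = 1, ..., k* do
        y_k := y_k − α RES[γ ε_k; y_0, ..., y_k]
    od
    z := PROJECT[ε_k/20; y_0, ..., y_k]
    u^{k+1} := COARSE[ε_k/5, z]
    Set y_k := u^{k+1} − u^k, ε_{k+1} := ε_k/2 and k := k+1.
od
return u_ε := u^k
```

**Theorem 6.1** *In the setting of Section 2, let $0<s<\min\{\bar s,n^*/d\}$ and $|u|_s<\infty$, and let Assumption 5.1 hold. Then for $0<\varepsilon\le\|u\|_H$ the output of **SOLVE** satisfies*

$$\|u-F^*\mathbf u_\varepsilon\|_H\le\varepsilon,\qquad\mathbf u_\varepsilon\in\Sigma_N\ \text{ with }\ N\lesssim\varepsilon^{-1/s}|u|_s^{1/s},\qquad\|\mathbf u_\varepsilon\|_{\mathcal A^s}\lesssim|u|_s.$$

*These constants depend only on the frame and on $s$. The number of operations is bounded by*

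$$C\,\varepsilon^{-1/s}(1+|u|_s+C_f)^{1/s},$$

*where $C$ also depends on $a$, $b$, $G$, $\varepsilon_0$ and the constants in Assumption 5.1.*

**Proof:** We first prove by induction that

$$\|Qu-\mathbf u^k\|\le\varepsilon_k,\qquad N(\mathbf u^k)\lesssim1+(|u|_s/\varepsilon_k)^{1/s}. \tag{6.3}$$

This holds for $k=0$. Assume it for $k$, and let $v^\nu:=F^*\sum_{m\le k}\mathbf y_m$ after $\nu$ inner steps. Then $v^0=F^*\mathbf u^k$, so $\|v^0-u\|_F\le\varepsilon_k$. By (6.1) and Lemma 6.1,

$$\|v^{\nu+1}-u\|_F\le\varrho\|v^\nu-u\|_F+(1-\varrho)\delta\varepsilon_k/2.$$

Thus all inner iterates stay within $\varepsilon_k$ of $u$, and $\|v^{k^*}-u\|_F\le\delta\varepsilon_k$. Since $\|Qv\|\le\|\mathbf Q\|\,\|v\|_F$, we obtain $\|Qu-\mathbf z\|\le\varepsilon_k/10$. Lemma 3.2 gives

$$\|Qu-\mathbf u^{k+1}\|\le\varepsilon_k/10+2\varepsilon_k/5=\varepsilon_{k+1}.$$

By Theorem 4.1 and (3.2), some tree $\mathcal T$ of size $O(1+(|u|_s/\varepsilon_k)^{1/s})$ satisfies $\|Qu-(Qu)_{\mathcal T}\|\le\varepsilon_k/10$. Then $\|\mathbf z-\mathbf z_{\mathcal T}\|\le\varepsilon_k/5$, and so $N(\mathbf u^{k+1})\le4\#\mathcal T$. This proves (6.3), with a constant independent of $k$.

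At termination $\varepsilon_k\eqsim\varepsilon\lesssim|u|_s$. The error and size bounds follow from (6.3), (3.2) and $F^*Qu=u$. For $K<N$,

$$(K+1)^s\operatorname{dist}(\mathbf u_\varepsilon,\Sigma_K)\le\|Qu\|_{\mathcal A^s}+N^s\varepsilon_k\lesssim|u|_s.$$

For $K\ge N$ the distance is zero. This proves the bound on $\|\mathbf u_\varepsilon\|_{\mathcal A^s}$.

It remains to count operations. Put $X_k:=\varepsilon_k^{-1/s}(1+|u|_s+C_f)^{1/s}$, and fix $s'\in(s,\bar s)$. In pass $k$, (6.3) gives $\|\mathbf y_m\|\le2\varepsilon_m$ and $N(\mathbf y_m)\lesssim X_m$ for $m<k$. Since $\eta\eqsim\varepsilon_k$, these increments contribute to (6.2) at most

$$C\sum_{m<k}\big((k-m+1)^22^{k-m}\big)^{1/s'}\,2^{-(k-m)/s}X_k\lesssim X_k.$$

Every output of **RES** in this pass has norm $O(\varepsilon_k)$, so $\|\mathbf y_k\|\lesssim\varepsilon_k$ throughout. Each inner step therefore costs $O(X_k+N(\mathbf y_k))$, and the new value of $N(\mathbf y_k)$ obeys the same bound.

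We start from $\mathbf y_k=0$ and take the fixed number $k^*$ of steps. Hence the inner loop, **PROJECT** and **COARSE** together cost $O(X_k)$. Summing this geometric sequence over the passes completes the proof. □

**Remark 6.1** Theorem 6.1 does not cover the endpoint $s=\bar s$ or general curved coverings. Theorem 4.2 excludes only linear projectors. It leaves open whether another kind of algorithm is optimal beyond $(r+1/2)/(d-1)$ on coverings that are not rational.

## References

[1] I. Babuška and J. M. Melenk, *The partition of unity method*, Int. J. Numer. Methods Eng. **40** (1997), 727–758.

[2] J. Bey, *Simplicial grid refinement: on Freudenthal's algorithm and the optimal number of congruence classes*, Numer. Math. **85** (2000), 1–29.

[3] P. Binev and R. DeVore, *Fast computation in adaptive tree approximation*, Numer. Math. **97** (2004), 193–217.

[4] M. Sh. Birman and M. Z. Solomyak, *Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$*, Math. USSR-Sb. **2** (1967), 295–317.

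[5] L. Breiman, J. Friedman, R. Olshen, and C. Stone, *Classification and regression trees*, Wadsworth, Belmont, 1984.

[6] A. Cohen, W. Dahmen, and R. DeVore, *Adaptive wavelet methods for elliptic operator equations: Convergence rates*, Math. Comput. **70** (2001), 27–75.

[7] ———, *Adaptive wavelet schemes for nonlinear variational problems*, SIAM J. Numer. Anal. **41** (2003), 1785–1823.

[8] S. Dahlke, M. Fornasier, M. Primbs, T. Raasch, and M. Werner, *Nonlinear and adaptive frame approximation schemes for elliptic PDEs: Theory and numerical experiments*, Numer. Methods Partial Differ. Equations **25** (2009), 1366–1401.

[9] S. Dahlke, M. Fornasier, and T. Raasch, *Adaptive frame methods for elliptic operator equations*, Adv. Comput. Math. **27** (2007), 27–63.

[10] S. Dahlke, D. Lellek, S. H. Lui, and R. Stevenson, *Adaptive wavelet Schwarz methods for the Navier–Stokes equation*, Numer. Funct. Anal. Optim. **37** (2016), 1213–1234.

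[11] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards **49** (1952), 263–265.

[12] J. Kappei, *Adaptive frame methods for nonlinear elliptic problems*, Appl. Anal. **90** (2011), 1323–1353. Numbering refers to the preprint of 30 March 2009.

[13] D. Lellek, *Adaptive wavelet frame domain decomposition methods for nonlinear elliptic equations*, Numer. Methods Partial Differ. Equations **29** (2013), 297–319.

[14] M. Lind and P. Petrushev, *Nonlinear nonnested 2-D spline approximation*, arXiv:1506.07510, 2015.

[15] P. Oswald, *Multilevel finite element approximation*, Teubner, Stuttgart, 1994.

[16] N. Rekatsinas and R. Stevenson, *An optimal adaptive wavelet method for first order system least squares*, Numer. Math. **140** (2018), 191–237.

[17] R. Stevenson, *Adaptive solution of operator equations using wavelet frames*, SIAM J. Numer. Anal. **41** (2003), 1074–1100.

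[18] ———, *Adaptive wavelet methods for linear and nonlinear least-squares problems*, Found. Comput. Math. **14** (2014), 237–283.

[19] R. Stevenson and M. Werner, *Computation of differential operators in aggregated wavelet frame coordinates*, IMA J. Numer. Anal. **28** (2008), 354–381.

[20] ———, *A multiplicative Schwarz adaptive wavelet method for elliptic boundary value problems*, Math. Comput. **78** (2009), 619–644.
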